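\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Position Constrained, Adaptive Control of Generic Revolute Manipulators from the Base Encoder Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
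\maketitle

\begin{abstract}
This work studies rigid, fully actuated, serial manipulators with $n$ revolute joints, of which only the first is measured. The arm is assumed to be \emph{unbalanced}: its moment of inertia about the base axis is not invariant along any direction of the other joint angles. If consecutive joint axes are distinct, this holds for every link geometry and almost every mass distribution. It is proved that the noise-free response of the base angle to one random probing torque, over an arbitrarily short interval, almost surely determines all joint velocities, all joint angles and the whole dynamic model, up to the zero marks of the unmeasured joints. When the model and the initial state lie in a known compact semialgebraic set, with the initial errors strictly inside prescribed bounds, asymptotic tracking within these bounds is possible if and only if that set leaves no ambiguity in the zero marks. In that case the proposed controller achieves exponential tracking with bounded torque. With persistent probing it tolerates sufficiently small noise and disturbances, at the price of a prescribed residual error. A two-link arm is worked out in closed form.
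\end{abstract}

\section{Introduction}
How much sensing a manipulator needs is an old question in robot control. A state feedback law uses $2n$ measurements on an arm with $n$ joints, and a long line of research has shown that the $n$ velocity sensors can be removed. Nicosia and Tomei \cite{NT} and Berghuis and Nijmeijer \cite{BN} replaced them with observers. A global adaptive design was given in \cite{ZDQD}, and Lor\'ia \cite{Loria} obtained uniform global tracking with an approximate differentiator. Gul, Zergeroglu and Tatlicioglu \cite{GZT}, whose paper is the starting point of this work, combined a velocity filter with a barrier Lyapunov function \cite{Tee}. Their aim is semi-global adaptive tracking with every joint error kept inside a prescribed bound, and their practical motive is to save a sensor at each joint. Model-free designs with prescribed error bounds have also been based on high-gain observers \cite{DBR}, artificial delays \cite{PJ} and prescribed performance differentiators \cite{Gk}.

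All of these controllers measure all $n$ joint angles. The identifiability theory of inertial parameters also takes the joint angles as known \cite{WNS}, even when force information is available only at the base \cite{AVN}. In electric drives, on the other hand, an injected signal reveals the rotor angle through the dependence of the inductance on position, and this idea has been extended to general nonlinear systems \cite{Combes}. The inertia matrix of an arm depends on position too. It is therefore natural to ask how many encoders are really needed. The difficulty is that an arm at rest in a horizontal plane has an undetectable linearization as soon as one encoder is missing, and that an unknown angle may be confused with an unknown parameter. No earlier answer for general spatial arms is known to the author.

In this work it is shown that one encoder is enough, for any $n$, provided that the arm is rigid, fully actuated and unbalanced. The last condition is a rank test on the Fourier coefficients of one entry of the inertia matrix. It holds for almost every arm with distinct consecutive axes (Proposition~\ref{prop}). The main result, Theorem~\ref{thm1}, states that the exact response of the base angle to a probing torque determines the state and the dynamic model up to the zero marks of joints $2,\dots,n$. It needs neither the link geometry nor any bound on the state or the parameters. Theorem~\ref{thm2} then solves the constrained adaptive tracking problem of \cite{GZT} with one encoder in place of $n$, on every known compact semialgebraic uncertainty set that fixes the zero marks. It also shows that no controller can do so on the remaining sets. If the base axis is vertical and the initial base angle is uncertain, this last encoder cannot be removed.

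The proof uses the observation space of \cite{HK} and its description for gradient systems \cite{Crouch,CSC}. The uniqueness theorems of realization theory \cite{Suss77,CSC} assume observability and identify a system up to a change of coordinates. The new work here is to prove observability from a single joint, and to show that the change of coordinates is a translation. The passage from all inputs to one input follows the universal input arguments of \cite{Sontag79,Suss79}, and the alternation of probing and steering goes back to \cite{Sontag81,Coron,ST}.

\section{Robot Model and Its Properties}
A rigid serial arm with $n\ge2$ revolute joints and an encoder at the base is described by
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F_d\dot q=\tau+d,\qquad y=q_1+\nu. \label{model}
\end{equation}
Here $q\in\R^n$ collects the joint angles, $M$ is the inertia matrix, $V_m$ the centripetal--Coriolis matrix, $G$ the gravity torque and $F_d$ a constant diagonal friction matrix. The state is $x=(q,\dot q)$ and the control is $\tau\in\R^n$. The noise $\nu$ and the disturbance $d$ are measurable and satisfy
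\begin{equation}
|\nu(t)|\le\delta,\qquad \|d(t)\|\le\delta\,(1+\|\dot q(t)\|). \label{pert}
\end{equation}
The following properties are standard consequences of rigid body kinematics and of Lagrange's equations \cite{MLS}.

\begin{property}\label{P1}
$M$ is symmetric, positive definite and independent of $q_1$. The entries of $M$ and $G$ are real trigonometric polynomials of degree at most two in each angle.
\end{property}

\begin{property}\label{P2}
$V_m$ is formed from the Christoffel symbols of $M$. Hence
\[
\tfrac{d}{dt}\big(\tfrac12\dot q^TM\dot q\big)=\dot q^T(\tau+d-G-F_d\dot q).
\]
\end{property}

\begin{property}\label{P3}
The left side of the first equation in \eqref{model} equals $Y(q,\dot q,\ddot q)\theta$, where $\theta$ lists the Fourier coefficients of $M$ and $G$ and the entries of $F_d$. The regressor $Y$ depends only on $n$.
\end{property}

Any $\theta$ for which Property~\ref{P1} holds is called a \emph{model}. The link geometry is thus part of what may be unknown. The \emph{response} of a model always means the solution with $d=0$. By Property~\ref{P2}, solutions exist for all time. On a bounded interval they are bounded uniformly over compact sets of models and initial states, $L^1$-bounded sets of torques and $\delta\le1$. By Gronwall's inequality, responses depend continuously on $\tau\in L^1$.

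The entry $M_{11}$ is the moment of inertia of the arm about the base axis. Write
\[
M_{11}(q)=\sum_{m\in\Sigma}c_m\exp(\ii m^Tq),\qquad c_m\ne0 .
\]
The frequency set satisfies $\Sigma=-\Sigma$ and $\Sigma\subset\{m\in\Z^n:m_1=0,\ |m_j|\le2\}$.

\begin{definition}
A model is \emph{unbalanced} if $\Sigma$ spans $\{a\in\R^n:a_1=0\}$. Equivalently, the directional derivative $\partial_aM_{11}$ is not identically zero for any $a\neq0$ with $a_1=0$.
\end{definition}

Every period $a$ of $M$ satisfies $m^Ta\in2\pi\Z$ for all $m\in\Sigma$. With $r=1/\sqrt n$, an unbalanced model therefore has the property
\begin{equation}
M(\cdot+a)=M,\quad a_1=0,\quad\|a\|\le2r\quad\Longrightarrow\quad a=0, \label{period}
\end{equation}
because $|m^Ta|\le4<2\pi$.

\begin{proposition}\label{prop}
Suppose that no two consecutive joint axes coincide.
\begin{enumerate}
\item[(a)] For any geometry and any links $1,\dots,n-1$, the arm is unbalanced whenever the ten inertial parameters of link $n$ avoid finitely many hyperplanes.
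\item[(b)] If all axes are parallel, the arm is unbalanced if and only if the center of mass of link $n$ is off axis $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each Fourier coefficient of $M_{11}$ is an affine function of the inertial parameters of link $n$. Let $\Sigma^*$ be the set of frequencies for which this function is not constant. Outside finitely many hyperplanes, $\Sigma\supset\Sigma^*$. It suffices to exclude a vector $a\ne0$ with $a_1=0$ that is orthogonal to $\Sigma^*$.

For such an $a$, the derivative $\partial_a$ annihilates the contribution to $M_{11}$ of a point mass attached anywhere to link $n$. Let $\xi_j(q)$ be the spatial twist of joint $j$. Then the rigid velocity field $\eta(q)=\sum_ja_j\xi_j(q)$ preserves the distance of every point from axis 1. So $\eta(q)$ lies in the fixed plane $\mathfrak z$ spanned by the rotation about axis 1 and the translation along it.

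Let $j\geq2$ be the largest index with $a_j\ne0$, and put $\ad=[\xi_{j-1},\cdot\,]$. Differentiating $\eta$ once and twice in $q_{j-1}$ shows that $\zeta=\ad\xi_j$ and $\ad\zeta$ lie in $\mathfrak z$. Since axes $j-1$ and $j$ are distinct, $\zeta\ne0$. Since $\xi_{j-1}$ is a unit rotation, $\ad^3=-\ad$. Hence $\zeta$ and $\ad\zeta$ span $\mathfrak z$, this plane is invariant under $\ad$, and $\ad^2=-I$ on it. But translations form an ideal, so the line of translations in $\mathfrak z$ is invariant under $\ad$. This is a contradiction.

(b) Orient the axes alike and identify the plane of motion with $\mathbb C$. Let $\ell_j\ne0$ be the vector from axis $j$ to axis $j+1$, and $\mu$ the first moment of link $n$ about its axis, both at $q=0$. The terms of $M_{11}$ that involve $q_n$ are
\begin{equation}
2\,\mathrm{Re}\sum_{j<n}\bar\ell_j\,\mu\,\exp\big(\ii(q_{j+1}+\dots+q_n)\big). \label{planar}
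\end{equation}
For $\mu\ne0$ they supply $n-1$ independent frequencies. For $\mu=0$, $M_{11}$ does not depend on $q_n$.
\end{proof}

Some condition of this kind is needed. In case (b) with $\mu=0$ and a frictionless last joint, link $n$ is a free flywheel whose initial speed has no effect on $q_1$.

\section{Control Objective, Probing Signal and Design}
The pair $(\theta,x(0))$ is unknown, but belongs to a known, nonempty, compact semialgebraic set $\Xi$, all of whose models are unbalanced. The set of these models is denoted by $\Theta$. Let $q_d\in C^2$ be the desired trajectory, $x_d=(q_d,\dot q_d)$ and $e=q_d-q$. Given bounds $\Delta_i>0$, it is assumed that for some $R,\kappa>0$
\begin{equation}
\|q_d\|,\ \|\dot q_d\|,\ \|\ddot q_d\|\le R,\qquad |e_i(0)|\le\Delta_i-\kappa\ \text{ for all $i$ and all points of }\Xi. \label{ref}
\end{equation}
The objective is that of \cite{GZT}: $|e_i(t)|<\Delta_i$ for all $t$ and $i$, bounded signals, and $e\to0$. Here, however, the only measurement is the scalar $y$.

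One ambiguity can never be resolved. The pair $(\theta',x')$ is called a \emph{shifted copy} of $(\theta,x)$ if there is an $a\in\R^n$ with $a_1=0$ such that
\begin{equation}
q'=q+a,\quad\dot q'=\dot q,\quad M'(\cdot+a)=M,\quad G'(\cdot+a)=G,\quad F_d'=F_d . \label{shift}
\end{equation}
It describes the same dynamics in the same state, with different zero marks on the unmeasured joints.

To build the probing signal, fix any amplitude $\sigma>0$. Draw $u_0,u_1,\dots$ independently and uniformly from $[-\sigma,\sigma]^n$, once and for all, and set
\begin{equation}
u(t)=\sum_{j\ge0}u_j\,\frac{t^j}{j!}. \label{probe}
\end{equation}
For a constant $\bar\tau\in\R^n$, let $\psi(t;\theta,x,\bar\tau)$ be the base angle in the response of the model $\theta$ to the torque $\bar\tau+u(t)$, started at $x$.

The controller has two further parameters, $T>0$ and $\varepsilon\in[0,1]$. It works in cycles $[t_k,t_{k+1})$ with
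\[
t_k=2kT,\qquad T_k=T\max\{2^{-k},\varepsilon\},\qquad L_k=2T-T_k .
\]

\emph{Probing.} On $[t_k,t_k+T_k)$ the torque is
\begin{equation}
\tau(t)=\bar\tau_k+u(t-t_k),\qquad \bar\tau_0=0,\qquad \bar\tau_k=Y(q_d,\dot q_d,\ddot q_d)\big|_{t_k}\hat\theta\quad(k\ge1). \label{tau1}
\end{equation}

\emph{Estimation.} At time $t_k+T_k$, the residual
\[
E_k(\theta',x')=\sup_{0\le t\le T_k}\big|y(t_k+t)-\psi(t;\theta',x',\bar\tau_k)\big|
\]
is available. The estimates are
\begin{equation}
(\hat\theta,\hat x_0)\in\operatorname*{argmin}_{\Xi}E_0,\qquad
\hat x_k\in\operatorname*{argmin}_{\|x'-x_d(t_k)\|\le r}E_k(\hat\theta,x')\quad(k\ge1). \label{est}
\end{equation}
Minimizers exist by compactness, and any of them may be used.

\emph{Steering.} On the probing interval, let $\hat q$ be the response of $\hat\theta$ to \eqref{tau1} from $\hat x_k$, and put $\hat e=q_d-\hat q$. Continue $\hat e$ by the cubic
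\begin{equation}
\hat e(t_k+T_k+\lambda L_k)=(1-\lambda)^2\big[(1+2\lambda)\,\hat e(t_k+T_k)+\lambda L_k\,\dot{\hat e}(t_k+T_k)\big],\quad0\le\lambda\le1. \label{cubic}
\end{equation}
On $[t_k+T_k,t_{k+1})$ set $\hat q=q_d-\hat e$ and apply
\begin{equation}
\tau=Y(\hat q,\dot{\hat q},\ddot{\hat q})\hat\theta. \label{tau2}
\end{equation}
Over the whole cycle, $\hat x=(\hat q,\dot{\hat q})$ is then the response of $\hat\theta$ to the applied torque. It starts at $\hat x_k$ and ends at $x_d(t_{k+1})$.

\section{Analysis}
The first theorem describes what the base encoder reveals. The second describes the closed loop.

\begin{theorem}\label{thm1}
With probability one, the signal \eqref{probe} has the following property. For every unbalanced model $\theta$, every model $\theta'$ with the same number of joints, all states $x,x'$, all $\bar\tau\in\R^n$ and all $T>0$, the following are equivalent.
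\begin{enumerate}
\item[(i)] $\psi(t;\theta,x,\bar\tau)=\psi(t;\theta',x',\bar\tau)$ for $0\le t\le T$.
\item[(ii)] For every piecewise continuous torque, the responses from $(\theta,x)$ and $(\theta',x')$ have the same base angle for all $t\ge0$.
\item[(iii)] $(\theta',x')$ is a shifted copy of $(\theta,x)$.
\end{enumerate}
Moreover, there is an integer $N$, depending only on $n$ and $u$, such that (i) can be replaced by equality of the derivatives of orders $0,\dots,N$ at $t=0$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $u$ have the property in Theorem~\ref{thm1}. Let $\Xi$ be a compact semialgebraic set with unbalanced models, and let \eqref{ref} hold.
\begin{enumerate}
\item[(a)] If two distinct points of $\Xi$ are shifted copies of each other, then no controller that measures only $y$ achieves $e\to0$ on all of $\Xi$, even for $\delta=0$.
\item[(b)] Otherwise, for every sufficiently small $T>0$ there are $c,C,K>0$ with the following property. For all $\varepsilon\in[0,1]$ and all perturbations \eqref{pert} with $\delta\le c\,\varepsilon^K$, the controller \eqref{tau1}--\eqref{tau2} ensures, on all of $\Xi$ and for all $t\ge0$,
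\[
|e_i(t)|\le\Delta_i-\kappa/2,\qquad\|\tau(t)\|\le C,\qquad\|\hat\theta-\theta\|\le C\varepsilon,
\]
\[
\|x(t)-x_d(t)\|\le C\big(2^{-t/(2T)}+\varepsilon\big).
\]
The threshold on $T$ and the constants depend on $q_d$ only through $R$ and $\kappa$. In particular, for $\varepsilon=\delta=0$ the model is identified exactly and the tracking is exponential.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm1} the implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate, and the main step is (ii)$\Rightarrow$(iii). The idea is that anything hidden from the base encoder would split the kinetic energy into two independent parts, and that an unbalanced arm admits no such splitting.

Regard $M$ as a Riemannian metric $\langle v,w\rangle=v^TMw$ on $\R^n$, with Levi-Civita connection $\nabla$, gradient $\grad$ and Hessian $\Hess$. Ordinary derivatives are written $D$ and $\partial$. For constant $c\in\R^n$ put
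\[
A=M^{-1},\qquad X_c=Ac=\grad(c^Tq),\qquad S_cv=\nabla_vX_c ,
\]
and let $X_i$ be the $i$th column of $A$. Each $S_c$ is self-adjoint, since $X_c$ is a gradient.

The first lemma concerns trigonometric polynomials only. It uses valuations in the manner of \cite{BG}, together with the fact that a real-valued valuation of a field extends to a real-valued valuation of every larger field \cite[Chs.~2--3]{EP}.

\begin{lemma}\label{Lval}
Let $P$ be a real trigonometric polynomial on $\R^n$. Let $f(s)$ and $h(z)$ be real analytic maps from open balls into $\R^n$ such that the set of values $f(s)+h(z)$ has an interior point. If $P(f(s)+h(z))$ does not depend on $z$, then $m^Th$ is constant for every frequency $m$ of $P$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the frequency set of $P$ and $c_m$ its coefficients. For $m\in\Z^n$ put $\alpha_m=\exp(\ii m^Tf)$ and $\beta_m=\exp(\ii m^Th)$. These lie in the field of fractions $\mathbb K$ of the ring of complex-valued real analytic functions of $(s,z)$. The products $\alpha_m\beta_m$ are linearly independent over $\mathbb C$, by the assumption on $f+h$. Choose $\varrho\in\R^n$ with rationally independent entries. The rule
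\[
\val\Big(\sum_m k_m\alpha_m\beta_m\Big)=\min\{\varrho^Tm:k_m\ne0\}
\]
defines a valuation of the field generated by these products, which is zero on nonzero constants. Extend it to $\mathbb K$. The map $m\mapsto\val\beta_m$ is additive, so for some $b\in\R^n$
\[
\val\beta_m=b^Tm,\qquad\val\alpha_m=(\varrho-b)^Tm .
\]

Let $\lambda$ be the minimum of $b^Tm$ over $\Sigma$, and $\Sigma_0$ the set of minimizers. The functions $\alpha_m$ with $m\in\Sigma_0$ have the distinct valuations $\varrho^Tm-\lambda$, so they are linearly independent over $\mathbb C$. Fix $m_0\in\Sigma_0$. There is a finite linear combination $\Lambda$ of point evaluations in $s$ with $\Lambda\alpha_{m_0}=1$ and $\Lambda\alpha_m=0$ for the other $m\in\Sigma_0$. Applying $\Lambda$ to $P(f+h)$ gives
\begin{equation}
c_{m_0}\beta_{m_0}+\sum_{m\in\Sigma\setminus\Sigma_0}c_m(\Lambda\alpha_m)\beta_m=\text{constant}. \label{valeq}
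\end{equation}
The left side has valuation exactly $\lambda$. Thus the constant is nonzero and $\lambda=0$. Since $P$ is real, $\Sigma=-\Sigma$, and so $b^Tm=0$ on all of $\Sigma$. Hence $\Sigma_0=\Sigma$, and \eqref{valeq} says that $\beta_{m_0}$ is constant for every $m_0\in\Sigma$.
\end{proof}

\begin{lemma}\label{Lsplit}
Let the model be unbalanced. Let $\cN$ be an analytic distribution on a nonempty open set such that
\begin{enumerate}
\item[(a)] $\cN$ is parallel for $\nabla$;
\item[(b)] $S_c\cN\subset\cN$ for every $c$;
\item[(c)] $dq_1$ vanishes on $\cN$;
\item[(d)] $\cN(q)$ is locally independent of $q_1$.
\end{enumerate}
Then $\cN=0$.
\end{lemma}

\begin{proof}
Suppose that $\cN\ne0$. A parallel distribution and its orthogonal complement make the metric a local product \cite[Ch.~IV, \S5]{KN}. So there are analytic coordinates $(s,z)$ on a product of balls in which the metric is $g_1(s)+g_2(z)$ and $\cN$ is spanned by the fields $\partial_{z_j}$. The mixed Christoffel symbols vanish, and (b) gives
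\[
\partial_{s_i}\partial_{z_j}(c^Tq)=\langle S_c\partial_{z_j},\partial_{s_i}\rangle=0 .
\]
Hence $q=f(s)+h(z)$, and $h_1$ is constant by (c).

The flow of $\partial/\partial q_1$ preserves the metric. By (d) it preserves $\cN$, and hence both foliations. Therefore $\partial/\partial q_1=\xi(s)+\zeta(z)$, where $\xi$ and $\zeta$ are Killing fields of $g_1$ and $g_2$. In joint coordinates this reads
\[
(1,0,\dots,0)^T=Df(s)\,\xi(s)+Dh(z)\,\zeta(z),
\]
so both terms on the right are constant. Thus $\zeta$ is a constant vector $a$ in joint coordinates, with $a_1=0$. Being a Killing field, it satisfies $\partial_aM=0$ on an open set, and so everywhere. As the model is unbalanced, $a=0$.

It follows that $M_{11}=g_1(\xi,\xi)$ does not depend on $z$. By Lemma~\ref{Lval}, $m^Th$ is constant for all $m\in\Sigma$. Since $h_1$ is also constant, $h$ is constant. This is impossible, because $(s,z)$ are coordinates.
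\end{proof}

The next lemma adapts the classical ruling argument for degenerate Hessians \cite{HN}.

\begin{lemma}\label{Lnull}
Let the model be unbalanced. For $q$ in an open dense set, $D^2A(q)(\xi,\cdot)=0$ and $\xi_1=0$ imply $\xi=0$.
\end{lemma}

\begin{proof}
View $A$ as a function on $\R^{n-1}$, and let $\mathcal R(q)=\{\xi:D^2A(q)(\xi,\cdot)=0\}$. On the open dense set $U$ where its dimension is least, $\mathcal R$ is an analytic distribution. Suppose that this dimension is positive. For sections $\xi,\eta$ of $\mathcal R$ and constant $c$,
\begin{align*}
0&=\partial_c\big[D^2A(\xi,\eta)\big]=D^3A(c,\xi,\eta),\\
0&=\partial_\xi\big[D^2A(\eta,c)\big]=D^3A(\xi,\eta,c)+D^2A(\partial_\xi\eta,c).
\end{align*}
So $\partial_\xi\eta\in\mathcal R$. Hence $\mathcal R$ is integrable, its leaves are open pieces of affine subspaces, and $DA$ is constant on them.

For $q\in U$ and $0\ne\xi\in\mathcal R(q)$ it follows that $DA(q+t\xi)=DA(q)$ for small $t$, and by analyticity for all $t$. The closure of this line in the torus of joint angles is a coset of a subtorus. It therefore contains a closed circle $q+\R m$ with $0\ne m\in\Z^{n-1}$. Along this circle $A$ is periodic and has constant derivative, so $\partial_mA(q)=0$. Thus countably many closed sets $\{\partial_mA=0\}$ cover $U$. By Baire's theorem one of them has an interior point. Then $\partial_mM\equiv0$, a contradiction.
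\end{proof}

These lemmas are now applied to the functions that the encoder can observe. With the momentum $p=M\dot q$, the input vector fields of \eqref{model} are $\partial_{p_1},\dots,\partial_{p_n}$. The drift is $Z+Z_0$, where
\[
Z=\sum_k(Ap)_k\,\partial_{q_k}-\frac12\sum_kp^T(\partial_{q_k}A)p\;\partial_{p_k},\qquad Z_0=-\sum_k(G+F_dAp)_k\,\partial_{p_k}.
\]
The field $Z$ generates the geodesic flow. A \emph{word} is a finite, possibly empty, composition of $Z,\partial_{p_1},\dots,\partial_{p_n}$ applied to $q_1$. Its \emph{degree} is the number of factors $Z$ minus the number of other factors. A word of degree $j$ is a homogeneous polynomial of degree $j$ in $p$, with analytic coefficients, and it is zero if $j<0$. Let $\cW_j$ be the real span of the words of degree $j$. The elements of $\cW_0$ are functions of $q$ alone. For $\phi\in\cW_0$,
\begin{equation}
Z\phi=p^T\grad\phi,\qquad Z^2\phi=\Hess\phi\,(Ap,Ap). \label{Zphi}
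\end{equation}
Differentiating in $p$ shows that $X_c\phi$ and $\Hess\phi\,(X_b,X_c)$ belong to $\cW_0$. They are obtained from $\phi$ by combinations of letters that do not depend on the model.

\begin{lemma}\label{Lrank}
For an unbalanced model, the differentials of the functions in $\cW_0$ have rank $n$ on an open dense set.
\end{lemma}

\begin{proof}
Define
\[
\cH(q)=\{\grad\phi(q):\phi\in\cW_0\},\qquad\cN=\cH^\perp,\qquad\cU(q)=\{B(q):p^TB\in\cW_1\}.
\]
Then $\cN$ is the common kernel of the $d\phi$, so $dq_1$ vanishes on $\cN$. By \eqref{Zphi}, $\cH\subset\cU$, and so $\cN+\cU=\R^n$.

Let $p^TB\in\cW_1$. Its coefficients $B_i$ lie in $\cW_0$, and so does
\[
\partial_{p_i}\partial_{p_j}Z(p^TB)=X_jB_i+X_iB_j-\partial_BA_{ij}.
\]
Hence $\partial_BA_{ij}\in\cW_0$. A vector $\xi\in\cN(q)$ therefore annihilates both $B$ and $\partial_BA$, which gives $D^2A(\xi,B)=0$. In other words, $D^2A(\cN,\cU)=0$. By symmetry of $D^2A$, a vector $\xi\in\cN\cap\cU$ satisfies $D^2A(\xi,\cdot)=0$ on $\cN+\cU=\R^n$. Lemma~\ref{Lnull} now gives $\cN\cap\cU=0$, that is $\cU=\cH$, on an open dense set. Restrict further to the open dense set where $\cH$ has maximal rank.

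For $\phi\in\cW_0$, \eqref{Zphi} gives $(c^T\partial_p)Z^2\phi=2p^T\nabla_{X_c}\grad\phi$. So $\nabla_{X_c}\grad\phi\in\cU=\cH$. Since the $X_c$ span every tangent space, $\cH$ and $\cN$ are parallel. Next,
\[
S_c\grad\phi=\grad(X_c\phi)-\nabla_{X_c}\grad\phi\in\cH .
\]
As $S_c$ is self-adjoint, it also preserves $\cN$. Finally, $M$ and all the $d\phi$ are independent of $q_1$. Lemma~\ref{Lsplit} gives $\cN=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For a word $w$, let $w'$ be the same word formed with $M'$. Write $q\sim q'$ if $w(q)=w'(q')$ for all words of degree zero.

\emph{Step 1: $q\sim q'$ implies $M'(\cdot+q'-q)=M$.} The fields $X_c$ and $X'_c$ are analytic and bounded, so they have complete analytic flows. If $q\sim q'$, all derivatives at $t=0$ of $w(e^{tX_c}q)-w'(e^{tX_c'}q')$ vanish. So the paired flows preserve $\sim$. The orbits of the family $\{X_c\}$ are open and partition $\R^n$, so there is only one. Hence a finite concatenation of flows moves $q$ to a point $\bar q$ in the set of Lemma~\ref{Lrank}. The corresponding primed flows move $q'$ to a point $\bar q'$ with $\bar q\sim\bar q'$.

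Choose words $\phi=(\phi_1,\dots,\phi_n)$ of degree zero that are coordinates near $\bar q$. The matrix $(X'_j\phi'_i)(\bar q')=(X_j\phi_i)(\bar q)$ is invertible, so $\phi'$ gives coordinates near $\bar q'$. Put $\Phi=(\phi')^{-1}\circ\phi$. Every point near $\bar q$ has the form $e^{X_c}\bar q$ with $c$ small. It is related to $e^{X'_c}\bar q'$, and its image under $\Phi$ is the only point near $\bar q'$ to which it can be related. Hence
\begin{equation}
w'\circ\Phi=w\quad\text{near }\bar q,\ \text{for all words of degree zero}. \label{intertwine}
\end{equation}

Applying \eqref{intertwine} to $X_c\phi_i$ gives $\Phi_*X_c=X_c'$. Applying it to $\Hess\phi_i(X_b,X_c)$ then shows that the $\phi_i$ have the same Hessians for $\nabla$ and for $\Phi^*\nabla'$. The Hessians of coordinate functions are the negatives of the Christoffel symbols, so the two connections agree. The pullback of the metric $M'$ is therefore $\langle J\cdot,\cdot\rangle$ with $J$ parallel and self-adjoint. For every vector $v$,
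\[
c^TD\Phi\,v=\langle X_c',D\Phi\,v\rangle'=\langle JX_c,v\rangle=c^TJv .
\]
Thus $D\Phi=J$ and $JX_c=\grad(c^T\Phi)$. The second identity shows that $JS_c$ is self-adjoint, so $J$ commutes with $S_c$.

The range $\cN$ of $J-I$ therefore satisfies (a) and (b) of Lemma~\ref{Lsplit}. The empty word in \eqref{intertwine} gives $\Phi_1=q_1$, and hence (c). The relation $\sim$ is preserved when both base angles are shifted equally. So $\Phi$ commutes with small shifts of $q_1$, which gives (d). It follows that $J=I$.

So $\Phi$ is an isometry and a translation by some vector $a$. By analyticity, $M'(\cdot+a)=M$ everywhere. This translation maps each $X_c$ to $X'_c$ on all of $\R^n$, and running the flows backwards gives $q'-q=a$.

\emph{Step 2: (ii) implies (iii).} Use piecewise constant torques and differentiate the two base angles with respect to the lengths of the pieces, as in \cite{HK}. This shows that all iterated derivatives of $q_1$ along $Z+Z_0,\partial_{p_1},\dots,\partial_{p_n}$ agree with their primed counterparts at the initial states. The field $Z$ raises the degree in $p$ by one, while $Z_0$ does not raise it. Replacing $Z$ by $Z+Z_0$ in a word of degree zero thus adds only terms of negative degree, which vanish. Hence $q(0)\sim q'(0)$.

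Property (ii) passes to the states reached under any common torque. So $q(t)\sim q'(t)$ along all pairs of responses. Put $a=q'(0)-q(0)$, so that $a_1=0$. By Step 1, $M'(\cdot+a)=M$, and $q'(t)-q(t)-a$ is a period of $M$ with zero first entry. It is continuous in $t$ and vanishes at $t=0$, so it vanishes identically by \eqref{period}. In particular $\dot q'=\dot q$. Subtracting the equations of motion gives
\[
G'(q+a)-G(q)+(F_d'-F_d)\dot q=0
\]
along every response. Full actuation allows any value of $(q,\dot q)$ to be reached, and \eqref{shift} follows.

\emph{Step 3: one probe suffices.} Describe $(\theta,x,\theta',x',\bar\tau)$ by the vector $\omega$ that lists $\theta,\theta',\bar\tau$ and, for both arms, $\cos q_i$, $\sin q_i$, $\dot q_i$ and $1/\det M(q)$. These vectors form a semialgebraic set $\Omega$. For $j\ge1$, the $j$th derivative of $q_1-q_1'$ at $t=0$ under the torque $\bar\tau+u$ is a polynomial $P_j(\omega,u_0,\dots,u_{j-2})$. Let $\cZ_N\subset\Omega$ be the common zero set of $P_1,\dots,P_N$ for the given $u$. Let $\cZ_*\subset\cZ_N$ be the set of $\omega$ for which every $P_j(\omega,\cdot)$ is the zero polynomial. By Hilbert's basis theorem, $\cZ_*$ is semialgebraic and the decreasing sequence $\cZ_N$ is eventually constant.

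Fix $\omega$ and $u_0,\dots,u_{N-2}$, and suppose that every $P_j$ vanishes identically in the remaining coefficients. By analyticity in $t$, $\dot q_1\equiv\dot q_1'$ for every polynomial $u$ with these first coefficients. Such polynomials are dense in $L^1$ on every bounded interval. Hence $\dot q_1\equiv\dot q_1'$ for every torque, and $\omega\in\cZ_*$. In particular, every point of $\cZ_*$ with $q_1(0)=q_1'(0)$ satisfies (ii).

Now consider the event that $\cZ_j=\cZ_N\ne\cZ_*$ for all $j\ge N$. It is measurable by the Tarski--Seidenberg theorem. Fix $u_0,\dots,u_{N-2}$ with $\cZ_N\ne\cZ_*$, and choose $\omega\in\cZ_N\setminus\cZ_*$. By the preceding paragraph, some $P_j(\omega,\cdot)$ is a nonzero polynomial in the remaining coefficients, so $\omega\notin\cZ_j$ almost surely. By Fubini's theorem the event has probability zero. This holds for each $N$, so almost surely $\cZ_N=\cZ_*$ for some $N$. For this $N$, equality of the derivatives of orders $0,\dots,N$ implies (ii). In particular (i) implies (ii).
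\end{proof}

The closed-loop analysis needs a quantitative form of Theorem~\ref{thm1}. It rests on the \L ojasiewicz inequality \cite[Thm.~6.4]{BM}: if $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

\begin{lemma}\label{Lhold}
Let $\mathcal B$ be a compact semialgebraic set of tuples $(\theta,x,\theta',x',\bar\tau)$ with $\theta,\theta'\in\Theta$, on which \eqref{shift} forces $a=0$. There are $C>0$ and $\gamma\in(0,1]$ such that on $\mathcal B$, for all $0<T'\le1$ and $0\le\eta\le(T')^{N+1}$,
\[
\max_{[0,T']}\big|\psi(\cdot\,;\theta,x,\bar\tau)-\psi(\cdot\,;\theta',x',\bar\tau)\big|\le\eta
\quad\Longrightarrow\quad\|\theta-\theta'\|+\|x-x'\|\le C\eta^\gamma .
\]
\end{lemma}

\begin{proof}
Let $P_0,\dots,P_N$ be the derivatives at $t=0$ of the difference of the two base angles. Its derivative of order $N+1$ is bounded on $[0,1]$, uniformly on $\mathcal B$. For $\eta>0$ put $h=\eta^{1/(N+1)}\le T'$. The Taylor polynomial $\sum_{j\le N}P_jt^j/j!$ is then bounded by $C\eta$ on $[0,h]$. Rescaling to $[0,1]$ and using equivalence of norms on polynomials gives $|P_j|\le C\eta h^{-j}\le C\eta^{1/(N+1)}$. This final bound also holds for $\eta=0$. The function $\sum_jP_j^2$ is analytic near $\mathcal B$. By Theorem~\ref{thm1} it vanishes on $\mathcal B$ only where $(\theta,x)=(\theta',x')$. The \L ojasiewicz inequality completes the proof.
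\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(a) Shifting a closed-loop solution for one copy by $a\ne0$ gives a closed-loop solution for the other, with the same $y$ and $\tau$. The two tracking errors differ by a nonzero constant, so they cannot both tend to zero.

(b) Fix a ball $\mathcal K$ that contains the initial states in $\Xi$ and all states of norm at most $2R+r$. Every $\hat x_k$ lies in $\mathcal K$, and the $\bar\tau_k$ are uniformly bounded. For $T\le1/2$ it follows that $\|\dot{\hat e}\|,\|\ddot{\hat e}\|\le C_0$ during probing, with $C_0$ independent of $T$, $k$ and $\varepsilon$. Fix $T\le\min\{1/2,\kappa/(8C_0)\}$. From now on $C$ denotes constants that may depend on $T$, but not on $k$, $\varepsilon$ or $\delta\le1$.

Since $T\le L_k\le2T$, \eqref{cubic} gives throughout cycle $k$
\begin{equation}
|\hat e_i(t)|\le|\hat e_i(t_k)|+\frac\kappa4,\qquad\|\hat x-x_d\|\le C\big(\|\hat x_k-x_d(t_k)\|+T_k\big),\qquad\|\tau\|\le C. \label{nominal}
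\end{equation}
Suppose that $x(t_k)\in\mathcal K$, and let $x'(t)$ be the response of any $\theta'\in\Theta$ to the applied torque from $x'(t_k)\in\mathcal K$. Property~\ref{P2} and Gronwall's inequality give, throughout the cycle,
\begin{equation}
\|x(t)-x'(t)\|\le C\big(\|x(t_k)-x'(t_k)\|+\|\theta-\theta'\|+\delta\big). \label{gronwall}
\end{equation}

Lemma~\ref{Lhold} will be used for two sets. The first is $\Xi\times\Xi\times\{0\}$, which qualifies by hypothesis. The second consists of the tuples with $\theta=\theta'\in\Theta$, $x,x'\in\mathcal K$, $\|x-x'\|\le2r$, and $\bar\tau$ in a ball containing all possible $\bar\tau_k$. It qualifies by \eqref{period}. Let $\gamma$ be an exponent valid for both sets, and put $K=(N+1)/\gamma^2$. For $c\le1$, the assumption $\delta\le c\,\varepsilon^K$ implies
\begin{equation}
\delta\le\delta^\gamma\le\delta^{\gamma^2}\le c^{\gamma^2}\varepsilon^{N+1}\le c^{\gamma^2}(T_k/T)^{N+1}. \label{small}
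\end{equation}
For small $c$, the requirement $\eta\le T_k^{N+1}$ is therefore met in both applications below.

In cycle $0$, \eqref{pert} and \eqref{gronwall} give $E_0(\theta,x(0))\le C\delta$. The minimizer has no larger residual, so the base angles predicted by the two pairs differ by at most $2C\delta$. Lemma~\ref{Lhold} gives
\begin{equation}
\|\hat\theta-\theta\|+\|\hat x_0-x(0)\|\le C\delta^\gamma. \label{first}
\end{equation}

In cycle $k\ge1$, assume that $\|x(t_k)-x_d(t_k)\|\le r$. Then $x(t_k)$ is a candidate in \eqref{est}, and $E_k(\hat\theta,x(t_k))\le C\delta^\gamma$ by \eqref{gronwall} and \eqref{first}. Comparing it with the minimizer and using Lemma~\ref{Lhold} for the second set gives $\|\hat x_k-x(t_k)\|\le C\delta^{\gamma^2}$.

In either case \eqref{gronwall} yields
\begin{equation}
\|x(t)-\hat x(t)\|\le C\delta^{\gamma^2}\quad\text{throughout cycle }k. \label{close}
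\end{equation}
Earlier cycles enter this bound only through \eqref{first} and the induction hypothesis, so the constant does not grow with $k$. As $\hat x$ ends at $x_d(t_{k+1})$, it follows for small $c$ that $\|x(t_{k+1})-x_d(t_{k+1})\|\le C\delta^{\gamma^2}\le r$. This closes the induction. It also shows that $\|\hat x_k-x_d(t_k)\|\le C\delta^{\gamma^2}$ for $k\ge1$.

Since $(\hat\theta,\hat x_0)\in\Xi$, \eqref{ref} gives $|\hat e_i(0)|\le\Delta_i-\kappa$, and in particular $\Delta_i-\kappa\ge0$. By \eqref{nominal} and \eqref{close}, every cycle therefore satisfies
\[
|e_i(t)|\le\Delta_i-\kappa+\kappa/4+C\delta^{\gamma^2}\le\Delta_i-\kappa/2
\]
for small $c$. The same estimates and \eqref{small} give $\|x-x_d\|\le C(2^{-k}+\varepsilon)$ in cycle $k$, and $\|\hat\theta-\theta\|\le C\varepsilon$.
\end{proof}

Gravity and friction played no part in Step 1. For practical tracking they need not be modeled at all, and the disturbance need not be small.

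\begin{corollary}\label{cor}
Let $(M,q(0))$ range over a known compact semialgebraic set with unbalanced inertia matrices, on which \eqref{ref} holds. Suppose that no two distinct points satisfy $M'(\cdot+a)=M$ and $q'(0)=q(0)+a$ with $a_1=0$. For every $\varepsilon_0>0$ there is a $\delta>0$ with the following property. Given any $D_0,v_0>0$, there is a controller that measures only $y$, uses bounded torque, and achieves $|e_i(t)|<\Delta_i$ and $\limsup_{t\to\infty}\|e(t)\|\le\varepsilon_0$ whenever
\[
|\nu|\le\delta,\qquad\|\dot q(0)\|\le v_0,\qquad\|d-G-F_d\dot q\|\le D_0(1+\|\dot q\|).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm2} to the models with $G=0$ and $F_d=0$ and to initial speeds at most one. Choose $\varepsilon\in(0,1]$ with $C\varepsilon\le\varepsilon_0$, and put $\delta=c\,\varepsilon^K$. Let $\lambda\ge\max\{1,v_0,D_0/\delta\}$. In the time variable $\lambda t$, the arm is such a model, driven by the torque $\lambda^{-2}\tau$ and the disturbance $\lambda^{-2}(d-G-F_d\dot q)$. In this time variable the disturbance satisfies \eqref{pert}, the initial speed is at most one, and the reference satisfies \eqref{ref}. It remains to run the controller of Theorem~\ref{thm2} in the new time and multiply its torque by $\lambda^2$.
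\end{proof}

\begin{remark}\label{rem}
The hypothesis of Theorem~\ref{thm2}(b) holds in each of the following cases.
\begin{enumerate}
\item The initial posture is known, for instance after homing. The geometry, masses, friction and initial velocity may all be unknown.
\item The model is known, and the possible initial postures form a set of diameter at most $2r$. This follows from \eqref{period}.
\item The arm is planar, $\Delta_i\le\pi$, and angles are counted from the outstretched posture, so that $\ell_j>0$ and $\mu>0$ in \eqref{planar}. The posture, lengths, masses, friction and initial velocity may all be unknown. Indeed, comparing the coefficients in \eqref{planar} gives $a\in2\pi\Z^n$, while \eqref{ref} gives $|a_i|<2\pi$.
\end{enumerate}
\end{remark}

\begin{remark}
If the base axis is vertical, the dynamics do not depend on $q_1$. A change of $q_1(0)$ is then invisible to all velocity sensors and to all other encoders. Whenever $q_1(0)$ is uncertain independently of the remaining data, the base encoder is thus necessary for tracking. Under the hypotheses of Theorem~\ref{thm2}(b), the least number of encoders is then exactly one.
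\end{remark}

\section{Example}
For a planar two-link arm, the reconstruction behind Theorem~\ref{thm1} can be written out. Let
\[
M(q)=\begin{bmatrix}\mu_1+2\mu_3\cos q_2&\mu_2+\mu_3\cos q_2\\ \mu_2+\mu_3\cos q_2&\mu_2\end{bmatrix}
\]
with unknown $\mu_1,\mu_2,\mu_3>0$. The arm is unbalanced because $\mu_3\ne0$.

The functions $A_{11}=X_1q_1$ and $A_{12}=X_2q_1$ belong to $\cW_0$. They are the jumps of $\ddot q_1$ caused by unit steps in $\tau_1$ and $\tau_2$. On their own they cannot tell $q_2$ from $-q_2$, nor separate $q_2$ from the parameters. A direct computation gives
\[
w:=-1-\frac{A_{12}}{A_{11}}=\frac{\mu_3}{\mu_2}\cos q_2,\qquad
L:=X_2-\frac{A_{12}}{A_{11}}X_1=\frac1{\mu_2}\frac{\partial}{\partial q_2}.
\]
Each $L^jw$ is a rational expression in words of degree zero, and the expression involves no unknown parameter. Since $w$ and $Lw$ never vanish together, the formulas
\[
\frac1{\mu_2^2}=-\frac{w\,L^2w+(Lw)\,L^3w}{w^2+(Lw)^2},\qquad
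\mu_3\exp(\ii q_2)=\mu_2w-\ii\mu_2^2Lw,\qquad
\mu_1=\frac1{A_{11}}+\mu_2(1+w^2)
\]
hold at every posture. They recover the elbow angle modulo $2\pi$ and all three inertia parameters, whatever the gravity and the viscous friction. By case 3 of Remark~\ref{rem}, Theorem~\ref{thm2}(b) applies to this arm, for instance with the $7$ degree bounds considered in \cite{GZT}, after the elbow encoder has been removed.

\section{Conclusions}
For a rigid, fully actuated, unbalanced revolute arm, the response of the base angle has been shown to determine the state and the dynamic model up to the zero marks of the other joints. On a known compact semialgebraic uncertainty set that fixes these marks, one encoder suffices for position constrained adaptive tracking with bounded torque, for any number of joints.

The results establish what is possible, and do not yet give an efficient implementation. The fits \eqref{est} are nonconvex, the order $N$ and the constants $c$ and $K$ are not explicit, and the tolerated noise may be very small for long arms. No numerical or experimental study is reported. Explicit noise margins, and probing signals designed to maximize them, are the natural next steps.

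\end{document}
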